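# Decomposing CNF Formulas Along Resolution Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covered clause elimination judges a clause by its *resolution candidates*, the clauses with which it has a non-tautological resolvent. We show that the graph of this relation, the *resolution graph*, supports width-based algorithms for whole formulas. SAT and weighted MaxSAT are solvable in polynomial time when its pathwidth is bounded, and are fixed-parameter tractable in its treewidth plus the clause length. The second result comes from splitting variables so that treewidth becomes small while all minimal unsatisfiable subsets are preserved. For bounded treewidth and unbounded clause length we obtain quasi-polynomial time, and polynomial time for SAT if the number of occurrences per variable is bounded. These classes contain minimally unsatisfiable formulas whose primal, incidence, and conflict graphs have unbounded treewidth.

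## 1 Introduction

Clause elimination and decomposition are two standard ways to exploit the structure of a formula in conjunctive normal form (CNF).[^1] They differ on when two clauses interact. Algorithms based on the primal or incidence graph keep clauses together if they share a variable [3, 4], as does recent work on short refutations and treewidth backdoors [6, 7]. The conflict graph, whose treewidth was studied by Ganian and Szeider [5], joins clauses that contain complementary literals. Blocked clause elimination [2] and the covered clause elimination (CCE) of Heule, Järvisalo, and Biere [1] disregard even such a pair if its resolvent is a tautology.

In this paper we ask whether that last view, which justifies removing one clause, also suffices for decomposing an entire formula.

**Definition 1.** *Two clauses* clash *on a variable $x$ if one contains $x$ and the other contains $\bar x$. They are* linked *if they clash on exactly one variable, the* pivot *of the link. The* resolution graph *$R(F)$ has the clauses of $F$ as vertices and the links as edges.*

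The neighbours of a clause in $R(F)$ are exactly its resolution candidates in the sense of [1]. The difficulty is that clauses far apart in $R(F)$ may share variables, so partial solutions may disagree on any number of them. We show how such disagreements can be repaired. Let $k$ be the maximum clause length and $m$ the number of clauses.

- Along a path decomposition of $R(F)$, local consistency already implies satisfiability (Theorem 1). Given a decomposition of width $p$, weighted MaxSAT takes $(k+1)^{p+1}$ times polynomial time. For bounded treewidth this gives quasi-polynomial time.
- The same statement is false for tree decompositions. However, if some splitting of variables into copies keeps all links and has treewidth $w$, then another one keeps all unsatisfiable subformulas and has treewidth $O(k(w+1))$ (Theorem 2). Weighted MaxSAT therefore takes $2^{O(k^2(t+1))}$ times polynomial time when $R(F)$ has treewidth $t$. The most effective monotone clause elimination procedure is also fixed-parameter tractable in $k+t$.
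- For arbitrary clause length, SAT is solvable in polynomial time if both $t$ and the number of occurrences per variable are bounded (Theorem 3).

Fig. 1 places the resulting width measures above the classical ones. The gain cannot be obtained by eliminating clauses first and then using a classical measure, because the separating formulas are minimally unsatisfiable (Theorem 4).

```
link treewidth ---> resolution treewidth ---> conflict treewidth
      |
      +-----------> primal treewidth, incidence treewidth
```

Figure 1: Width measures on formulas of clause length at most $k$, for fixed $k\ge3$. An arrow from $X$ to $Y$ says that $X$ is bounded on every class on which $Y$ is bounded, but not conversely. Link treewidth is defined in Sect. 2.2.

### 1.1 Graphs and Decompositions

The *primal graph* joins variables that occur in a common clause. The *incidence graph* joins each clause to its variables. The *conflict graph* joins clauses that clash at least once.

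Graphs of resolvable pairs have a long history. They underlie Kowalski's connection graph procedure [8], in which unrestricted deletion of tautologies destroys completeness [9]. Resolution graphs have been used for visualization [10], for analysing model rotation [11], and for heuristic partitioning in MaxSAT [12]. We know of no earlier running time guarantee in terms of their width.

A *tree decomposition* of a graph labels the nodes of a tree with *bags* of vertices. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. In a *path decomposition* the tree is a path. We use the following facts about graphs with $N$ vertices.

**Separators.** For any non-negative vertex weights, every tree decomposition has a bag whose removal leaves only components of at most half the total weight [13].

**Finding decompositions.** For treewidth $t$, a tree decomposition of width at most $2t+1$ can be found in time $2^{O(t)}N$ [14]. It can be turned in polynomial time into a path decomposition of width $O((t+1)\log N)$ [15]. For bounded pathwidth, an optimal path decomposition can be found in polynomial time [16].

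## 2 Decomposition Along Links

Throughout, $F$ has $n$ variables and size $\|F\|$. A clause is *blocked on* one of its variables if it has no link with that pivot. We start from the usual soundness argument for blocked clauses [2], which is also the basis of model rotation [11].

**Lemma 1.** *Let a total assignment $\sigma$ falsify $D$ and satisfy $C$. If making a literal $l\in D$ true falsifies $C$, then $C$ and $D$ are linked with pivot $\mathrm{var}(l)$.*

*Proof.* We have $\bar l\in C$. All literals of $C$ and $D$ on other variables are false under $\sigma$, so there is no second clash. □

**Lemma 2.** *Let $F_1,\dots,F_r$ be disjoint sets of clauses, and let a partial assignment $\alpha$ assign the pivot of every link between different $F_i$. Given a model of each $F_i$ that extends $\alpha$, one can compute in polynomial time a model of their union that extends $\alpha$.*

*Proof.* By induction it suffices to treat $r=2$. Let $\sigma$ and $\tau$ be the two models, extended to all variables. While $\sigma$ falsifies some $D\in F_2$, choose a literal of $D$ that is true under $\tau$ and make it true in $\sigma$. Its variable is not assigned by $\alpha$, since $\sigma$ and $\tau$ differed on it. By Lemma 1, $\sigma$ remains a model of $F_1$. Each step decreases the Hamming distance to $\tau$. □

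In particular, an unsatisfiable $F_1\wedge F_2$ has a Craig interpolant that uses only the pivots of links between $F_1$ and $F_2$, namely the projection of $F_1$ onto these variables.

### 2.1 Path Decompositions

A formula is satisfiable exactly when a literal can be chosen from each clause so that no two choices are complementary. Along a path, only choices in a common bag need to be compared.

**Theorem 1.** *Let $B_1,\dots,B_r$ be a path decomposition of $R(F)$. Then $F$ is satisfiable if and only if there are literals $l(C)\in C$, for $C\in F$, such that no bag contains two clauses with complementary chosen literals. From such a choice, a model of $F$ can be computed in polynomial time.*

*Proof.* A model gives such a choice. Conversely, given the choice, there are total assignments $\sigma_1,\dots,\sigma_r$ such that

$$\sigma_j\text{ satisfies } l(C)\text{ whenever } C\in B_j. \tag{1}$$

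Let the *cost* be the sum of the Hamming distances between consecutive assignments. It is at most $n(r-1)$. We show that if $\sigma_1$ falsifies a clause $D$, then the assignments and choices can be changed so that (1) still holds and the cost decreases. Repeating this step makes $\sigma_1$ a model.

By (1), some $\sigma_j$ satisfies $D$. So there is an $i\geq1$ such that $\sigma_1,\dots,\sigma_i$ falsify $D$ and $\sigma_{i+1}$ satisfies a literal $l\in D$. Again by (1), $D$ lies in none of $B_1,\dots,B_i$. Make $l$ true in $\sigma_1,\dots,\sigma_i$. This decreases the cost by one.

Condition (1) can now fail only for a clause $C$ that has $l(C)=\bar l$ and lies in one of $B_1,\dots,B_i$. Such a $C$ is not in $B_{i+1}$, because $\sigma_{i+1}$ satisfies $l$. Hence all bags containing $C$ are among the first $i$. Thus $C$ and $D$ share no bag and are not linked.

They do clash on $\mathrm{var}(l)$, so they clash on a second variable: there is an $l'\in C$ with $\bar{l'}\in D$ and $\mathrm{var}(l')\ne\mathrm{var}(l)$. The assignments $\sigma_1,\dots,\sigma_i$ falsified $D$, so they satisfied $l'$, and they still do. Setting $l(C):=l'$ for each such $C$ restores (1). □

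**Corollary 1.** *Given a path decomposition of $R(F)$ of width $p$, SAT and weighted MaxSAT can be solved in time $(k+1)^{p+1}\|F\|^{O(1)}$. If $R(F)$ has treewidth $t$, they can be solved in time $m^{O((t+1)\log(k+1))}\|F\|^{O(1)}$.*

*Proof.* The decomposition restricts to one of $R(E)$ for every $E\subseteq F$, so Theorem 1 applies to every subformula. Give each clause at most $k+1$ states: one of its literals, or "omitted". Dynamic programming along the path minimizes the weight of the omitted clauses, subject to no bag containing complementary choices. Theorem 1 turns the result into an optimal assignment. For the second bound, use a path decomposition of width $O((t+1)\log m)$. □

To see that Theorem 1 fails for trees, let $(l_0,\dots,l_5)=(a,b,c,\bar a,\bar b,\bar c)$ and consider

$$F_{\mathrm{hex}}=C_0\wedge\dots\wedge C_5,\qquad C_i=(\bar l_{i-1}\vee l_i),$$

with indices modulo 6. This formula is unsatisfiable, as it implies both $a\to\bar a$ and $\bar a\to a$. Opposite clauses $C_i$ and $C_{i+3}$ clash twice, and $R(F_{\mathrm{hex}})$ is a 6-cycle. Take the central bag $\{C_0,C_2,C_4\}$ with the three neighbours $\{C_0,C_1,C_2\}$, $\{C_2,C_3,C_4\}$, and $\{C_4,C_5,C_0\}$. No bag contains opposite clauses, so the choice $l(C_i)=l_i$ is consistent in every bag.

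### 2.2 Tree Decompositions and Short Clauses

On a tree, some distant occurrences of a variable must therefore be kept equal. We show that this can be done with a small increase in width.

**Definition 2.** *An* unfolding *$F'$ of $F$ replaces each occurrence of a variable by a copy of that variable, keeping its sign. Distinct variables have distinct copies. For $E\subseteq F$, let $E'$ be the corresponding subset of $F'$. For a partial assignment $\rho$, let $\rho'$ give every copy of an assigned variable $x$ the value $\rho(x)$.*

*The unfolding is* link-preserving *if any two linked clauses receive the same copy of their pivot. It is* faithful *if, for all $E$ and $\rho$, the formula $E$ has a model extending $\rho$ whenever $E'$ has a model extending $\rho'$.*

A model of $E$ always yields a model of $E'$. Hence a faithful unfolding has the same minimal unsatisfiable subsets (MUSes) as $F$, and the same MaxSAT optimum for all weights.

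**Lemma 3.** *Every faithful unfolding is link-preserving.*

*Proof.* Let $C,D$ be linked, and let $\rho$ falsify exactly the literals of their resolvent. Then $\{C,D\}$ has no model extending $\rho$. If the two clauses receive different copies of the pivot, then $\{C',D'\}$ has a model extending $\rho'$. □

Consider the graph on the clauses containing a variable $x$ whose edges are the links with pivot $x$. Its isolated vertices are the clauses blocked on $x$. We call its other components the *sheets* of $x$. Using one copy of $x$ for each component, for every $x$, gives the finest link-preserving unfolding $F^\circ$. The *link treewidth* of $F$ is the primal treewidth of $F^\circ$.

The converse of Lemma 3 is false, since $F_{\mathrm{hex}}^\circ$ is a satisfiable cycle of implications on six variables. Theorem 2 will show that the least primal treewidths of the two kinds of unfolding nevertheless differ by a factor of only $O(k)$. Its proof needs two counting lemmas. The first is a set-pair argument in the style of Bollobás [17].

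**Lemma 4.** *Every variable has at most $4^{k-1}$ sheets.*

*Proof.* From the $i$th sheet of $x$ take linked clauses $C_i\ni x$ and $D_i\ni\bar x$. Their resolvent $R_i$ is not a tautology and has at most $2k-2$ literals. So at least a $4^{-(k-1)}$ fraction of all assignments falsify it. For $i\ne j$, the clauses $C_i$ and $D_j$ clash on $x$ but are not linked, so they clash on another variable. Hence no assignment falsifies both $R_i$ and $R_j$. □

**Lemma 5.** *Let $\lambda,b\ge1$. Let $A_0=\emptyset,A_1,A_2,\dots$ be finite sets with functions $s_i:A_i\to[1,e^\lambda]$, extended by zero outside $A_i$. Suppose that for each step there is a set $Y_i$ of size at most $b$ with*

$$A_{i+1}\subseteq A_i\cup Y_i\qquad\text{and}\qquad\sum_{x\in A_i\setminus Y_i}\frac{s_{i+1}(x)}{s_i(x)}\le\frac{|A_i|}{2}.$$

*Then $|A_i|\le8\lambda b$ for all $i$.*

*Proof.* Let $\Phi_i=\sum_{x\in A_i}(\lambda+\ln s_i(x))$, so that $\lambda|A_i|\le\Phi_i\le2\lambda|A_i|$. For $x\in A_i$, put $p_x=s_{i+1}(x)/s_i(x)$ if $x\notin Y_i$, and $p_x=0$ otherwise.

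The elements of $Y_i$ contribute at most $2\lambda b$ to $\Phi_{i+1}$. Apart from this contribution, the term of each $x\in A_i$ decreases by at least $1-p_x$. Indeed, it decreases by $-\ln p_x$ if $p_x>0$, and it disappears if $p_x=0$. Therefore

$$\Phi_{i+1}\le\Phi_i-\frac{|A_i|}{2}+2\lambda b\le\Bigl(1-\frac1{4\lambda}\Bigr)\Phi_i+2\lambda b .$$

By induction $\Phi_i\le8\lambda^2b$. □

The construction below follows the Robertson–Seymour scheme of repeatedly taking a balanced separator of the current boundary (see [13]). Here a boundary variable may be present in many places, so we balance its sheets.

**Theorem 2.** *Let $F$ have clause length at most $k$. Given a link-preserving unfolding $F'$ and a tree decomposition of width $w$ of its primal graph, one can compute in polynomial time a faithful unfolding $F^*$ and a tree decomposition of its primal graph of width less than $17k(w+2)$. For every $E\subseteq F$, a model of $E^*$ can be turned into a model of $E$ in polynomial time.*

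*Proof. Construction.* We build a rooted tree whose nodes are labelled by pairs $(Z,H)$, where $Z\subseteq F$ and $H$ is a set of variables. The root is $(F,\emptyset)$. Each node *introduces* a set of variables. If $|Z|=1$, the node is a leaf and introduces $\mathrm{var}(Z)\setminus H$.

Suppose $|Z|\ge2$. Let $s(x)$ be the number of sheets of $x$ that meet $Z$, where sheets are always taken in $F$. Let $A=\{x\in H: s(x)\ge1\}$. All clauses of a sheet of $x$ use the same copy of $x$ in $F'$. For every $x\in A$ and every sheet of $x$ meeting $Z$, add weight $1/s(x)$ to that copy. The total weight is $|A|$. Choose a bag $\beta$ whose removal from the primal graph of $F'$ leaves components of weight at most $|A|/2$.

Let $Y$ consist of the variables with a copy in $\beta$, together with one variable of $\mathrm{var}(Z)\setminus H$. Then $|Y|\le w+2$. The node introduces $Y\setminus H$. It has a child $(Z_1,H\cup Y)$ for each component $Z_1$ of the graph on $Z$ formed by the links with pivot outside $H\cup Y$.

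The extra variable exists. This is clear at the root, and at every other inner node $Z$ contains a link with pivot outside $H$. Thus $H$ grows at each step and the depth is at most $n$. Each level has at most $m$ nodes.

The nodes containing a clause $C$ form a path from the root to a leaf. Each variable $x$ of $C$ is introduced at exactly one node $u$ of this path. In $C^*$ we use the copy $x_u$, unless $C$ is blocked on $x$ in $F$. In that case we use a private copy that occurs nowhere else.

*Width.* Consider an inner node as above and a child $(Z_1,H\cup Y)$ with $|Z_1|\ge2$. Let $A_1$ and $s_1$ be defined at the child. Clearly $A_1\subseteq A\cup Y$.

The copies outside $\beta$ that occur in $Z_1'$ all lie in one component $K$ of the primal graph of $F'$ minus $\beta$. Indeed, those in a single clause form a clique, and two clauses linked with pivot outside $Y$ share a copy outside $\beta$. So for $x\in A\setminus Y$, each sheet of $x$ that meets $Z_1$ has put its weight in $K$. This gives

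$$\sum_{x\in A\setminus Y}\frac{s_1(x)}{s(x)}\le\frac{|A|}{2}.$$

By Lemma 4, Lemma 5 applies along each path of inner nodes from the root, with $\lambda=2k$ and $b=w+2$. Hence $|A|\le16k(w+2)$ at every inner node.

We now use the constructed tree as a tree decomposition. Put $x_u$ into the bag of a node $v=(Z,H)$ if $v$ is $u$ or a descendant of $u$, and some sheet of $x$ meets $Z$. These nodes form a subtree, because $Z$ only grows towards the root. Put each private copy into the bag of its clause's leaf. The bag of the leaf of $C$ is then $\mathrm{var}(C^*)$. The bag of an inner node has size at most $|A|+|Y|\le17k(w+2)$.

*Faithfulness.* Let $\tau$ be a model of $E^*$ extending $\rho^*$. Extend it to all symbols $x_u$, using the value $\rho(x)$ whenever that is defined. For a node $v$, let $\alpha_v$ extend $\rho$ by giving $x$ the value $\tau(x_u)$ whenever $x$ is introduced at a node $u$ on the path from the root to $v$, including $v$. Let $E_0$ consist of the clauses of $E$ that are not blocked in $F$ on any variable unassigned by $\rho$.

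We show from the leaves upwards that, at each node $v=(Z,H)$, the formula $Z\cap E_0$ has a model extending $\alpha_v$.

Let $v$ be the leaf of a clause $C\in E_0$. Every private copy in $C^*$ belongs to a variable assigned by $\rho$. So $\alpha_v$ gives each variable of $C$ the value that $\tau$ gives its copy in $C^*$, and $\alpha_v$ satisfies $C$. At other leaves there is nothing to prove.

At an inner node $v$, the models obtained for the children all extend $\alpha_v$. Every link between different children has its pivot in $H\cup Y$, and $\alpha_v$ assigns these variables. Lemma 2 combines the models.

At the root we obtain a model of $E_0$ extending $\rho$. While it falsifies some $C\in E\setminus E_0$, flip a variable unassigned by $\rho$ on which $C$ is blocked. This satisfies $C$, and by Lemma 1 it falsifies no satisfied clause. The result is a model of $E$ extending $\rho$, obtained in polynomial time. □

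**Lemma 6.** *Let $F$ have link treewidth $\ell$, resolution treewidth $t$, and primal treewidth $q$. Then*

$$k\le\ell+1\le\min\{\,k(t+1),\ 4^{k-1}(q+1)\,\}.$$

*Proof.* The variables of a clause of $F^\circ$ form a clique, so $k\le \ell+1$.

In a tree decomposition of $R(F)$, replace each clause by its variables in $F^\circ$. The clauses that use a given copy are connected in $R(F)$, so the result is a tree decomposition of the primal graph of $F^\circ$.

Finally, in a primal tree decomposition of $F$, replace each variable by the copies for its sheets and apply Lemma 4. For each clause $C$, attach the new bag $\mathrm{var}(C^\circ)$ to a bag that contained $\mathrm{var}(C)$. □

**Corollary 2.** *On formulas of link treewidth $\ell$, SAT and weighted MaxSAT can be solved in time $2^{O(k(\ell+1))}\|F\|^{O(1)}$. The unsatisfiable ones have resolution refutations of that size and of width $O(k(\ell+1))$. In particular, both problems are fixed-parameter tractable in $\ell$ alone, and take time $2^{O(k^2(t+1))}\|F\|^{O(1)}$ for resolution treewidth $t$.*

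*Proof.* Compute a decomposition of $F^\circ$ of width at most $2\ell+1$ and apply Theorem 2. Given a primal decomposition of width $W$, dynamic programming solves weighted MaxSAT in time $2^{O(W)}\|F\|^{O(1)}$. In the unsatisfiable case, variable elimination gives a refutation of that size and of width at most $W+1$ [18]. Apply these facts to $F^*$. Models are converted by Theorem 2. Refutations are converted by substituting each variable for its copies, which increases neither size nor width. The last sentence follows from Lemma 6. □

A clause elimination procedure $S$ is *monotone* if $E\subseteq F$ implies $S(E)\subseteq S(F)$. CCE is monotone, and every monotone procedure retains all MUSes [19, Sect. 3.1]. The most effective monotone procedure is therefore the one that retains exactly the union of the MUSes. In general, deciding membership in this union is $\Sigma_2^p$-complete [20].

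**Corollary 3.** *Computing the union of the MUSes is fixed-parameter tractable in link treewidth, and hence in resolution treewidth plus clause length.*

*Proof.* The faithful unfolding $F^*$ has the same MUSes as $F$ and incidence treewidth $O((\ell+1)^2)$. A clause $C$ lies in an MUS exactly when some satisfiable subformula becomes unsatisfiable on adding $C$. This is a monadic second-order property of the signed incidence graph of $F^*$. By Courcelle's theorem [21], deciding such a property is fixed-parameter tractable in treewidth. □

### 2.3 Tree Decompositions and Bounded Occurrences

For long clauses we fix one literal of each separating clause, rather than all of its variables. The algorithm is the usual bounded-width consistency test [22].

**Theorem 3.** *If $R(F)$ has treewidth at most $t$ and every variable occurs in at most $d$ clauses, then satisfiability of $F$ can be decided in time $\|F\|^{O((t+1)\log(2d))}$.*

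*Proof.* Put $b=t+2$, $\lambda=1+\ln d$, and $W=\lceil9\lambda b\rceil$. Among the partial assignments of size at most $W$, mark $\alpha$ as *refuted* if

- some subset of $\alpha$ is refuted, or
- $|\alpha|<W$ and there is a clause $C$ not satisfied by $\alpha$ such that every consistent $\alpha\cup\{l\}$ with $l\in C$ is refuted.

The least fixpoint can be computed within the stated time. No refuted assignment extends to a model. It remains to show that $\emptyset$ is refuted when $F$ is unsatisfiable.

Suppose it is not. Starting from $(F,\emptyset)$, we construct pairs $(Z_i,\alpha_i)$ with $Z_{i+1}\subsetneq Z_i$ and three properties: $\alpha_i$ is not refuted, no extension of $\alpha_i$ satisfies $Z_i$, and the domain $A_i$ of $\alpha_i$ is a subset of $\mathrm{var}(Z_i)$ of size at most $8\lambda b$. The construction never stops, which is a contradiction.

For $x\in A_i$, let $s_i(x)\le d$ be the number of clauses of $Z_i$ in which $x$ occurs, and add weight $1/s_i(x)$ to each of them. Choose a non-empty $S\subseteq Z_i$ of size at most $b$ such that each component of $R(Z_i)-S$ has weight at most $|A_i|/2$.

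Since $|A_i|+b\le W$, the second rule lets us extend $\alpha_i$, one clause at a time, to a non-refuted $\alpha$ that satisfies $S$. By Lemma 2, some component $Z_{i+1}$ of $R(Z_i)-S$ has no model extending $\alpha$. Let $\alpha_{i+1}$ be the restriction of $\alpha$ to $\mathrm{var}(Z_{i+1})$. By the first rule it is not refuted.

At most $b$ new variables were assigned, and $\sum_{x\in A_i}s_{i+1}(x)/s_i(x)$ is the weight of $Z_{i+1}$. Lemma 5, applied to the steps made so far, gives $|A_{i+1}|\le8\lambda b$. □

### 2.4 Comparison with Classical Width Measures

**Theorem 4.** *For every $r\ge2$ there is a minimally unsatisfiable formula $F_r$ with $O(r^2)$ clauses, clause length at most 3, and at most 4 occurrences per variable, such that $R(F_r)$ has pathwidth at most 4 while the primal, incidence, and conflict graphs have treewidth at least $r$.*

*Proof.* Number the vertices of the $r\times r$ grid $1,\dots,N$ along the path that traverses the rows in alternating directions. Write $x_{N+1}$ for $\bar x_1$, and start with the clauses

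$$P_i=(\bar x_i\vee x_{i+1}),\qquad Q_i=(x_i\vee\bar x_{i+1})\qquad(1\le i\le N).$$

Each grid edge off the path joins vertices $i$ and $j$ in consecutive rows $h$ and $h+1$. For each such edge take a new variable $e$ and the unit clause $(\bar e)$. Add the literal $e$ to $P_i$ and $P_j$ if $h$ is odd, and to $Q_i$ and $Q_j$ if $h$ is even. No clause receives more than one new literal.

The unit clauses reduce the formula to $x_1\leftrightarrow x_2\leftrightarrow\dots\leftrightarrow x_N\leftrightarrow\bar x_1$, so it is unsatisfiable. Setting exactly $x_1,\dots,x_i$ true falsifies only $P_i$. Complementing the $x$-variables then falsifies only $Q_i$. If the one falsified clause contains $e$, then also setting $e$ true falsifies only $(\bar e)$. Hence $F_r$ is minimally unsatisfiable.

The clauses $P_i$ and $Q_i$ clash twice. So $R(F_r)$ is the cycle $P_1,\dots,P_N,Q_1,\dots,Q_N$, with each $(\bar e)$ joined to the two clauses containing $e$. For each $h$, the edges between rows $h$ and $h+1$ turn an interval of the cycle into a ladder with subdivided rungs. These intervals are disjoint. Sweep around the cycle, keeping $P_1$ in all bags. In each ladder, keep the last clause of its interval as well, and pass along the rungs with three further places per bag. This gives bags of size at most 5.

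The primal graph contains a subdivided $r\times r$ grid on the $x_i$. So does the conflict graph after contracting each $\{P_i,Q_i\}$, and the incidence graph after contracting each $\{P_i,Q_i,x_i\}$. The grid has treewidth $r$. □

No satisfiability-preserving clause elimination procedure removes anything from $F_r$. Small backdoors do not help either: assigning $j$ variables deletes at most $5j$ vertices of the incidence graph, leaving treewidth at least $r-5j$.

This also establishes Fig. 1. The bounds follow from Lemma 6, because $R(F)$ is a subgraph of the conflict graph, and primal and incidence treewidth bound each other for fixed $k$. Theorem 4 shows that every arrow is strict except the one from link treewidth to resolution treewidth. For that arrow, take the clauses $(x\vee y_i)$ and $(\bar x\vee z_i)$ for $1\le i\le r$. Their link treewidth is 1, and their resolution graph is $K_{r,r}$.

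## 3 Discussion and Conclusions

Along a path decomposition of the resolution graph, all conflicts between clauses that share no bag can be ignored. Along a tree, the least width of a faithful unfolding is within a factor $O(k)$ of the least width of one that merely preserves links. In both cases a solution of the original formula is reconstructed by flipping literals of falsified clauses, as after blocked clause elimination.

Two limitations are inherent. The results do not extend to model counting unless $\mathrm{FP}=\#\mathrm P$: monotone 2-CNF formulas have no links, and counting their models is #P-complete [23]. Also, for unbounded clause length SAT is W[1]-hard in resolution pathwidth. To see this, encode multicoloured clique [13] with a positive clause for each colour class and a negative binary clause for each non-adjacent pair. The positive clauses form a vertex cover of the resolution graph.

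One case is not settled here. If resolution treewidth is bounded but neither clause length nor the number of occurrences is, we have only the quasi-polynomial bound of Corollary 1. This excludes NP-hardness unless all of NP is solvable in quasi-polynomial time, but leaves polynomial time open. We also do not know whether the factor $k$ in Theorem 2 is necessary, and we have not measured these widths on application benchmarks.

[^1]: Clauses are non-empty sets of literals without a complementary pair, and formulas are finite sets of clauses. Weighted MaxSAT asks for an assignment that minimizes the total weight of the falsified clauses, for given non-negative weights.
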